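# The Rate-Distortion Function of a Standalone Merged Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate-distortion theory of model merging due to Pathak and Garg lets the decoder keep the subspace and curvature of every adapter free of charge. This paper asks how many bits a merged model needs once the adapters have been deleted. For $T$ isotropic Stiefel-random tasks of rank $r$ in dimension $d$, the rate needed for worst-task distortion $\delta B^2$ is, as $r\to\infty$ and uniformly in $T$ and $d$,

$$\frac{Tr}{2}\log\frac1\delta+\frac d2\log\frac{\big(1-r(1-\delta)/d\big)^T}{1-Tr(1-\delta)/d}.$$

The second term is an interference cost. It is present even when the task subspaces are linearly independent, and it is the same for every common curvature spectrum. At every finite rank, for $T\ge2$ and $d\ge Tr+4$, the optimal distortion at rate $R$ has order $B^2\min\{2^{-R/(Tr)},\frac{d}{d-Tr}2^{-2R/(Tr)}\}$, with constants independent of $T,d,r,R$. At $d=Tr\ge3$ it decays as $2^{-R/(Tr-1)}$. Deleting the adapters is thus nearly free in a wide layer and nearly doubles the high-rate cost in a full one.

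## 1 Introduction

**A merged model should replace its adapters.** Pathak and Garg (2026) model task $t$ by a vector $\tau_t\in\mathbb R^d$ and a rank-$r$ matrix $H_t\succeq0$ with $\tau_t^\top H_t\tau_t\le B^2$. An encoder writes $R$ bits, a decoder outputs $w$, and the loss is $\max_t(w-\tau_t)^\top H_t(w-\tau_t)$. For random subspaces with $Tr\le d$, they state the upper bound $O(TB^2\,2^{-2R/(Tr)})$. Their decoder also reads $H_1,\dots,H_T$. These contain on the order of $Tdr$ real numbers, whereas the uncompressed merged model contains $d$.

**The standalone question.** What is the rate-distortion function when the $R$ bits are all that is stored? Such a code is called *standalone* here, and a code whose decoder knows the $H_t$ is called *informed*. A standalone decoder does not know which directions matter, so it is not obvious that its rate stays bounded as $d$ grows.

**Contributions.** Write $n=Tr$.

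1. **The exact function (Theorems 4(a) and 7(a), Corollary 8).** For any common spectrum of bounded condition number, the large-rank rate is $T$ times the single-task rate plus the interference term above. This covers $d>n$, $d=n$, and the floor-positive regime $d<n$.

2. **Matching bounds at every rank (Theorems 4(b) and 7(b)).** For $T\ge2$, $d\ge n+4$ and task-dependent spectra, the optimal distortion has order
$$B^2\min\Big\{2^{-R/n},\ \frac d{d-n}\,2^{-2R/n}\Big\}.$$
The constants depend only on the condition number. If also $d\ge2n$, this removes both the side information and the factor $T$ from the earlier upper bound.

3. **A critical dimension (Theorem 9).** For fixed $T\ge2$ and $d\ge n\ge3$, the high-rate decay is $2^{-2R/n}$ except at $d=n$, where it is $2^{-R/(n-1)}$.

**A worked example.** Take $d=4096$, $r=16$ and $\delta=0.01$ in the limiting formula. With $T=4$, the interference term is less than $0.3$ bit in total. With $T=256$, the first term is about 13,600 bits and the interference term about 10,700. In both cases the subspaces are independent and the error floor is zero, so the floor does not detect this cost.

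**Scope and limitations.** All results concern quadratic losses under the Stiefel-random distribution of Pathak and Garg. The exact formula requires a common spectrum and large rank. The codes are not computationally efficient.

**Paper organization.** §2 reviews earlier work and §3 fixes the model. §4 proves the lower bounds. §5 proves the upper bounds and treats $d=n$. §6 discusses the consequences.

## 2 Related Work

**Limits of merging.** The model, the worst-task criterion and the task distribution come from Pathak and Garg (2026), although none of their theorems is used below. Cao et al. (2026) relate merging collapse to hidden-state diameter, and Störk (2026) studies a distortion floor for overlapping tasks. David et al. (2026) measure the serialized size of single adapters empirically.

**Decoders that do not know the metric.** Martinian et al. (2008) showed that knowing the distortion measure at the encoder alone is often enough. The closest result is that of Harbuzova et al. (2026); see also Ordentlich and Polyanskiy (2026). For an isotropic Gaussian target, one codebook comes within 0.11 bit per coordinate of the informed optimum for every quadratic metric. Their analysis of Gaussian codebooks already contains the achievable tradeoff between a log-determinant and a ridge-regression value for one quadratic form. The first coding stage in §5 is a variant of it.

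In merging, the target depends on the metric and is largest along its flattest directions. The gap per coordinate turns out to be unbounded. This paper adds a converse for all codebooks, the closed form, the passage to the worst task, and the finite-rank laws.

**Origins of the tools.** Ball probabilities are a standard route to source-coding bounds (Dembo and Kontoyiannis, 2002; Kostina and Verdú, 2012). Lemma 2 evaluates the $\eta$- and Shannon transforms (Tulino and Verdú, 2004) of an asymptotically free sum, using the rotation method of Pastur and Vasilchuk (2000). Lemma 6 is a block form of the argument behind Kashin representations (Lyubarskii and Vershynin, 2010). The singularity at $d=n$ has the same origin as the double-descent peak of least squares (Hastie et al., 2022).

## 3 Problem Setup and Preliminaries

**Task distribution $P^\star$.** Fix $d\ge2$, $1\le r\le d$, and diagonal $r\times r$ spectra with $\kappa^{-1}I\preceq\Lambda_t\preceq I$. A common rescaling of the spectra only rescales $w$. Independently for each $t$, let $U_t$ be a uniform orthonormal $r$-frame in $\mathbb R^d$, and let $v_t$ be an independent uniform point on the radius-$B$ sphere of $\mathbb R^r$. Set $H_t=U_t\Lambda_tU_t^\top$ and $\tau_t=U_t\Lambda_t^{-1/2}v_t$. Then

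$$D_t(w):=(w-\tau_t)^\top H_t(w-\tau_t)=|A_tw-v_t|^2,\qquad A_t:=\Lambda_t^{1/2}U_t^\top .$$

**Standalone codes.** The encoder sees all the tasks and the decoder sees only the message. A code is therefore a codebook, and the normalized optimal distortion is

$$\mathcal D(R):=B^{-2}\inf_{\mathcal C\subset\mathbb R^d,\ |\mathcal C|\le2^R}\ \mathbb E\min_{w\in\mathcal C}\max_tD_t(w).$$

Shared randomness does not change this value, since the seed can be fixed. The codeword $0$ gives $\mathcal D\le1$. An average over tasks is the informative criterion, because two tasks with $H_1=H_2$ and $\tau_1=-\tau_2$ force distortion $B^2$ at every rate.

**Problem 1 (Standalone merging).** Determine $\mathcal D(R)$.

For comparison, an informed decoder with $d\ge n$ can realize any values of $A_1w,\dots,A_Tw$. Its task is the classical one of quantizing $T$ independent points on spheres, which takes $(1+o(1))\frac n2\log\frac1\delta$ bits as $r\to\infty$.

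**Key derived quantities.** Throughout, $\log=\log_2$, and the scale is fixed by $B^2=r$. Stack the $A_t$ into $A\in\mathbb R^{n\times d}$ and the $v_t$ into $v$, so that $\mathbb Evv^\top=I_n$. For $s>0$ put

$$M=I_d+sA^\top A,\qquad Q=M^{-1},\qquad N=(I_n+sAA^\top)^{-1}=I_n-sAQA^\top,$$

$$Z(s)=\operatorname{tr}N,\qquad L(s)=\tfrac12\log\det M,\qquad w_s=sQA^\top v .$$

Then $\operatorname{tr}Q=d-n+Z$ and $Aw_s-v=-Nv$. Completing the square gives

$$|w|^2+s|Aw-v|^2=s\,v^\top Nv+(w-w_s)^\top M(w-w_s).\tag{1}$$

**The two target functions.** For a common spectrum $\Lambda=\operatorname{diag}(\lambda_i)$, let $\theta(u)$ be the inverse of $f(\theta)=\frac1r\sum_i\frac{\theta\lambda_i}{1+\theta\lambda_i}$. Put $\delta_0=(1-d/n)_+$. For $\delta\in(\delta_0,1]$ and $u=1-\delta$, define

$$\Phi(\delta)=\frac T2\sum_{i=1}^r\log\big(1+\theta(u)\lambda_i\big)+\frac d2\log\frac{(1-ru/d)^T}{1-nu/d}.\tag{2}$$

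This is a decreasing bijection from $(\delta_0,1]$ onto $[0,\infty)$. For $\Lambda=I$ its first term is $\frac n2\log\frac1\delta$. For $d>n$ and $s\ge1$, define

$$\psi(s)=\min\Big\{\frac1{\sqrt s},\ \frac{d}{(d-n)s}\Big\}.$$

Unless stated otherwise, constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\kappa$ and, where it appears, $\varepsilon$.

**Standard facts.**

- **(F1)** (Meckes, 2019, Theorem 5.17.) Let $F$ be a function of independent Haar matrices in $SO(d)$ that is $K$-Lipschitz for the $\ell_2$-sum of Frobenius distances. Then $\mathbb P(|F-\mathbb EF|\ge x)\le2e^{-(d-2)x^2/(24K^2)}$.
- **(F2)** (Royen, 2014.) A centered Gaussian measure $\gamma$ satisfies $\gamma(E_1\cap E_2)\ge\gamma(E_1)\gamma(E_2)$ for closed, convex, origin-symmetric sets.
- **(F3)** Let $y$ have independent blocks, each standard Gaussian or uniform on a centered sphere, with $\mathbb Eyy^\top=I$. For symmetric $F$, expanding fourth moments gives $\operatorname{Var}(y^\top Fy)\le2\operatorname{tr}F^2$.
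- **(F4)** If $a$ is a uniform unit vector in $\mathbb R^m$ and $\pi$ is an orthogonal projection of rank $k<m$, then $|\pi a|^2\sim\mathrm{Beta}(\frac k2,\frac{m-k}2)$. For $5\le k\le m$, $\mathbb E|\pi a|^{-2}=\frac{m-2}{k-2}$ and $\mathbb E|\pi a|^{-4}=\frac{(m-2)(m-4)}{(k-2)(k-4)}$.

Each $U_t$ may be taken to be the first $r$ columns of a Haar matrix in $SO(d)$. When $r=d$, flip one column and the matching coordinate of $v_t$ if necessary.

Since $\|NA\|\le1/(2\sqrt s)$, differentiation shows that $A\mapsto N$ is $\sqrt s$-Lipschitz in Frobenius norm. Likewise, the gradient $2sNA$ of $\ln\det M$ has norm at most $\sqrt{sn}$. So (F1) gives:

- **(F5)** If $d\ge3$ and $s,\ n/d\le C$, then $L$ and the trace of any principal submatrix of $N$ or $N^2$ deviate from their means by more than $x$ with probability at most $2e^{-cx^2}$.

## 4 Lower Bound

The argument first bounds the chance that one codeword beats the ridge value $v^\top Nv$ (§4.1). It then evaluates the resulting spectral quantities (§4.2) and combines the two (§4.3).

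### 4.1 An ellipsoid inequality

**Lemma 1 (Converse for every codebook).** *Let $\chi=1$ if $d\ge n+2$, and $\chi=\sqrt{1+sn/d}$ otherwise. For all $s>0$ and $R\ge0$,*

$$\mathcal D(R)\ge\frac1n\,\mathbb E\Big[Z(s)\big(1-\chi\,2^{R-L(s)}\big)_+\Big].$$

*Proof.* Fix $A,v$, and let $y$ be uniform on the centered sphere of radius $\rho$ in $\mathbb R^d$. The claim is that, for every $\rho$,

$$\mathbb P\big(|Ay-v|^2<v^\top Nv\big)\le\chi\,2^{-L(s)}.\tag{3}$$

For $\rho=0$ the event is empty. Otherwise, (1) shows that the event places $y$ in the ellipsoid $\mathcal E=\{w:(w-w_s)^\top M(w-w_s)\le\rho^2\}$.

The part of the sphere inside $\mathcal E$ lies on the boundary of the convex set $\mathcal E\cap\{|w|\le\rho\}$. Its area is therefore at most that of $\partial\mathcal E$. With $a$ a uniform unit vector, the ratio of the area of $\partial\mathcal E$ to that of the sphere is

$$(\det M)^{-1/2}\,\mathbb E|M^{1/2}a|\le2^{-L}\sqrt{\operatorname{tr}M/d}\le2^{-L}\sqrt{1+sn/d}.$$

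If $d\ge n+2$, choose a 2-plane in $\ker A$, on which $M$ is the identity, and project onto its orthogonal complement. The image of $y$ is uniform in the radius-$\rho$ ball of $\mathbb R^{d-2}$. The image of $\mathcal E$ has $2^{-L}$ times the volume of that ball. This proves (3).

Now fix a codebook and let $O$ be an independent Haar orthogonal matrix. The pairs $(AO,v)$ and $(A,v)$ have the same law. Given $(A,v)$, (3) and a union bound show that $\min_w|AOw-v|^2\ge v^\top Nv$ with probability at least $(1-\chi2^{R-L})_+$. To finish, use $\mathbb E[v^\top Nv\mid A]=Z$ and $\max_tD_t(w)\ge|Aw-v|^2/T$. □

### 4.2 Closed form and finite-rank estimates

Both evaluations use one identity. Let $a$ be a column of $U_t$, with $H_ta=\lambda a$. Put $q=a^\top Qa$ and $\ell=s\lambda q$, so that $\ell$ is a diagonal entry of $I-N$. Let $x_t=s\operatorname{tr}(H_tQ)$, the sum of these entries over task $t$. Then

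$$\mathbb E\big[(1-\ell)\operatorname{tr}Q-(d-x_t)q\big]=\mathbb E\big[s\lambda\,a^\top Q^2a-s\,a^\top QH_tQa\big].\tag{4}$$

To prove (4), let $\Omega=e_ie_j^\top-e_je_i^\top$ and $\Pi=aa^\top$. Replacing $U_t$ by $e^{h\Omega}U_t$ preserves its law. The derivative of $Q\Pi$ at $h=0$ therefore has mean zero, and it equals

$$-sQ\Omega H_tQ\Pi+sQH_t\Omega Q\Pi+Q\Omega\Pi-Q\Pi\Omega .$$

Take the $(i,j)$ entry and sum over $i,j$, using $\sum_{i,j}(X\Omega Y)_{ij}=\operatorname{tr}X\operatorname{tr}Y-\operatorname{tr}(X^\top Y)$. The four terms become

$$-\ell\operatorname{tr}Q+s\,a^\top QH_tQa,\qquad x_tq-s\lambda\,a^\top Q^2a,\qquad\operatorname{tr}Q-q,\qquad q-dq.$$

Adding them gives (4).

**Lemma 2 (Closed form).** *Assume a common spectrum, $d\ge3$, $\varepsilon>0$ and $\delta\in[\delta_0+\varepsilon,1-\varepsilon]$. Put $u=1-\delta$ and*

$$s=\theta(u)\,\frac{d-ru}{d-nu}.\tag{5}$$

*Then $n\le Cd$, $s\asymp1$, $-\Phi'(\delta)\asymp n$, and*

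$$\mathbb EZ(s)=n\delta+O(1),\qquad\mathbb EL(s)=\Phi(\delta)+O(1).$$

*Proof.* The hypothesis gives $n\le d/(2\varepsilon)$ and $d-nu\ge\varepsilon d$. Also $\frac u{1-u}\le\theta(u)\le\frac{\kappa u}{1-u}$, so $s\asymp1$. The right side of (5) increases from $0$ to $\infty$ as $u$ runs over $[0,1-\delta_0)$. Denote its inverse by $u(\cdot)$.

*Step 1 (the trace).* Work at any parameter $s'\in(0,s]$, and put $\bar u=1-\mathbb EZ(s')/n$. By exchangeability, $\mathbb Ex_t=r\bar u$. By Jensen's inequality,

$$d-r\bar u\ \ge\ d-n\bar u=\mathbb E\operatorname{tr}Q\ \ge\ \frac d{1+s'n/d}\ \ge\ cd.$$

The numbers $q$, $\ell$ and both terms on the right of (4) lie in $[0,1]$. By (F5), replacing $\operatorname{tr}Q$ and $x_t$ by their means costs $O(1)$. Hence

$$(1-s'\lambda\,\mathbb Eq)(d-n\bar u)-(d-r\bar u)\,\mathbb Eq=O(1).$$

Solve for $\mathbb E\ell=s'\lambda\,\mathbb Eq$ and average over the columns:

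$$\bar u=f\Big(s'\,\frac{d-n\bar u}{d-r\bar u}\Big)+O(s'/d).$$

The function $x\mapsto x-f\big(s'\frac{d-nx}{d-rx}\big)$ has slope at least $1$ on $[0,1-\delta_0)$ and vanishes at $u(s')$. Thus $n\bar u=n\,u(s')+O(s')$. Taking $s'=s$ gives the claim for $Z$.

*Step 2 (the determinant).* Since $\frac{d}{ds'}\ln\det M=(n-Z)/s'$, Step 1 and a change of variable give

$$\mathbb E\ln\det M=n\int_0^ux\;\mathrm d\ln\Big[\theta(x)\frac{d-rx}{d-nx}\Big]+O(1).$$

The factor $\theta$ contributes $n\int_0^{\theta(u)}f(\theta)\,\mathrm d\theta/\theta=T\sum_i\ln(1+\theta(u)\lambda_i)$. The fraction contributes

$$n\int_0^u\Big(\frac d{d-nx}-\frac d{d-rx}\Big)\mathrm dx=d\ln\frac{(1-ru/d)^T}{1-nu/d}.$$

The sum is $2\ln2\cdot\Phi(\delta)$. The first contribution has $u$-derivative $\asymp n$, and the second has $u$-derivative in $[0,n/\varepsilon]$. So $-\Phi'(\delta)\asymp n$. □

**Lemma 3 (Estimates at every rank).** *Let $T\ge2$, $d\ge n+4$ and $s\ge1$, with task-dependent spectra allowed. Then*

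$$\mathbb EZ(s)\ge cn\psi(s),\qquad\mathbb EZ(s)^2\le Cn^2\psi(s)^2,\qquad\mathbb E\log\frac1{\det AA^\top}\le Cn.$$

*Proof.* Replacing every $\Lambda_t$ by $I$ changes each eigenvalue of $AA^\top$ by a factor of at most $\kappa$, so assume $\Lambda_t=I$. Given the other rows of $A$, a row $a$ is a uniform unit vector in the orthogonal complement of the other $r-1$ rows of its task.

*Step 1 (first moment).* Let $Q_-=(M-saa^\top)^{-1}$, so that $\operatorname{tr}Q_-\le\operatorname{tr}Q+1$. The diagonal entry of $N$ belonging to $a$ is $(1+s\,a^\top Q_-a)^{-1}$. Put $z=\mathbb EZ/n$. Since $r\le d/2$,

$$\mathbb E\,a^\top Q_-a\le\frac{\mathbb E\operatorname{tr}Q_-}{d-r+1}\le\frac{2(d-n+1+nz)}d.$$

Jensen's inequality gives $z+4sz(d-n)/d+2sz^2\ge1$. One of the three terms is at least $1/3$, so $z\ge\psi(s)/12$.

*Step 2 (second moment).* Summing over all $n$ rows,

$$\sum(1-\ell)=Z,\qquad\sum q\le n/s,\qquad\sum s\,a^\top Q^2a=\operatorname{tr}(N-N^2)\le Z.$$

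So (4) gives $\mathbb E[Z(d-n+Z)]\le dn/s+\mathbb EZ$, and hence $\mathbb EZ^2\le dn/s$.

Also $Z\le s^{-1}\operatorname{tr}(AA^\top)^{-1}$. Each diagonal entry of $(AA^\top)^{-1}$ is the inverse squared distance from one row to the span of the others. Apply (F4) with $m=d-r+1$ and $k=d-n+1$, followed by Minkowski's inequality:

$$\mathbb EZ^2\le C\Big(\frac{nd}{(d-n)s}\Big)^2.$$

For $d\le2n$, the two bounds together give the claim. For $d>2n$, the second suffices.

*Step 3 (determinant).* By Gram–Schmidt, $\det AA^\top$ is a product of $n$ squared distances. The $i$-th is covered by (F4) with $m\le d$ and $k=d-i+1$. By Jensen's inequality,

$$\mathbb E\ln\frac1{\det AA^\top}\le\sum_{i=1}^n\ln\frac d{d-i-1}.$$

The summands increase with $i$, and their mean over $1\le i\le d-2$ is at most $\ln\frac{ed}{d-2}$. The sum is therefore at most $2n$. □

### 4.3 Main lower bound

**Theorem 4 (Standalone lower bound).**

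*(a) For a common spectrum and $\delta\in[\delta_0+\varepsilon,1-\varepsilon]$,*
$$\mathcal D(\Phi(\delta))\ge\delta-C\,\frac{\log(2n)}n.$$

*(b) For $T\ge2$, $d\ge n+4$, any spectra and all $R\ge0$,*
$$\mathcal D(R)\ge c\,\psi(2^{2R/n}).$$

*Proof.* (a) Assume $n$ is large, since otherwise the claim is trivial. Put $R=\Phi(\delta)$ and $\delta'=\delta-K(\log n)/n$. Take $s$ from Lemma 2, applied to $\delta'$ with $\varepsilon/2$. For a large constant $K$, that lemma gives $\mathbb EL(s)\ge R+2\log n$. By (F5), $L(s)\ge R+\log n$ except with probability $C/n$. Since $Z\le n$ and $\chi\le C$, Lemma 1 gives

$$\mathcal D(R)\ge\mathbb EZ/n-C/n\ge\delta'-C'/n.$$

(b) Put $s=K2^{2R/n}$ with $K\ge4$. Then

$$L(s)\ge R+\frac n2\log K-\frac12\log\frac1{\det AA^\top}.$$

The last logarithm is nonnegative by Hadamard's inequality. By Lemma 3 and Markov's inequality, $p:=\mathbb P(L(s)<R+1)\le C/\log K$. Lemma 1 and Cauchy–Schwarz give

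$$\mathcal D(R)\ge\frac1{2n}\Big(\mathbb EZ-\sqrt{p\,\mathbb EZ^2}\Big)\ge(c-C\sqrt p)\,\psi(s).$$

Choose $K$ large, and use $\psi(s)\ge\psi(2^{2R/n})/K$. □

**The span and the angles do not help.** Part (a) remains true if the decoder is given the span $W$ of all task subspaces and the Gram matrix $AA^\top$. In Lemma 1, project the codewords onto $W$ and take $O$ Haar on the orthogonal group of $W$. This preserves $W$, $AA^\top$ and the law of $A$. The surface-area argument inside $W$ gives $\chi=\sqrt{1+sn/\dim W}$, which is still bounded.

## 5 Matching Upper Bound

### 5.1 Algorithm

The codes are built from isotropic Gaussian codewords drawn independently of the tasks. For the exact bound, a first codeword makes the residual of almost every task about the right size. A second codeword, from a much smaller codebook, removes the excess on the remaining tasks. The decoder outputs their difference. Two lemmas make the second stage cheap.

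**Lemma 5 (Serving all tasks at once).** *Fix $A$, $w\in\mathbb R^d$ and $x\in(0,1]$, and let $g\sim\mathcal N(0,\sigma^2I_d)$. Then*

$$\mathbb P\Big(\max_t|A_t(g-w)|^2\le x\sigma^2r\Big)\ge e^{-|w|^2/(2\sigma^2)}\,2^{-T}x^{n/2}.$$

*Proof.* Let $E=\{y:\max_t|A_ty|^2\le x\sigma^2r\}$. By symmetry of $E$,

$$\mathbb P(g\in w+E)=e^{-|w|^2/(2\sigma^2)}\,\mathbb E\big[1_E(g)\cosh(\langle g,w\rangle/\sigma^2)\big].$$

Bound $\cosh$ below by $1$. By (F2) and $\Lambda_t\preceq I$, $\mathbb P(g\in E)\ge\mathbb P(\chi_r^2\le xr)^T$. Scaling gives $\mathbb P(\chi^2_r\le xr)\ge x^{r/2}\,\mathbb P(\chi_r^2\le r)\ge x^{r/2}/2$. □

**Lemma 6 (Balancing).** *Let $n\le\Gamma d$. With probability at least $1-Ce^{-cd}$, every $b\in\mathbb R^n$ admits a $w'\in\mathbb R^d$ with*

$$|w'|\le C|b|,\qquad\max_t|A_tw'-b_t|\le C|b|/\sqrt T.$$

*The constants depend only on $\Gamma$ and $\kappa$.*

*Proof.* Assume $d$ is large, since otherwise the claim is vacuous. For a fixed unit vector $y=(y_t)$, the function $F=|\sum_tU_ty_t|$ is 1-Lipschitz and $\mathbb EF^2=1$. By (F1), $\mathbb P(|F-1|\ge x)\le Ce^{-cdx^2}$.

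Let $\beta>0$ be a small constant. If $T<1/\beta$, take $w'=0$. Otherwise put $k=\lfloor\beta T\rfloor\ge\beta T/2$. Choose a $\frac14$-net of the unit sphere on each set of $k$ blocks. Together these nets have at most

$$\binom Tk9^{kr}\le e^{\beta n\ln(9e/\beta)}$$

points. Apply a union bound to them with $x=0.1$, and another to a net of $9^n$ points for the whole sphere with $x$ a large constant. The norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on a $\frac14$-net. Hence, for small $\beta$ and with the stated probability, $\|A\|\le C$, and $|A^\top y|\ge c|y|$ for every $y$ supported on $k$ blocks.

For arbitrary $y$, let $\mathcal S$ index its $k$ largest blocks. Then $|y_{\mathcal S^c}|\le k^{-1/2}\sum_t|y_t|$ and $c|y_{\mathcal S}|\le|A^\top y|+C|y_{\mathcal S^c}|$. Therefore

$$|y|\le C|A^\top y|+\frac C{\sqrt T}\sum_t|y_t|.$$

The right side is the support function of the compact convex set $\{Aw'+e:|w'|\le C,\ \max_t|e_t|\le C/\sqrt T\}$. That set therefore contains the unit ball. □

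### 5.2 Achievability guarantee

**Theorem 7 (Matching achievability).**

*(a) For a common spectrum and $\delta\in[\delta_0+\varepsilon,1-\varepsilon]$,*
$$\mathcal D(\Phi(\delta))\le\delta+Cr^{-1/4}.$$

*(b) For $T\ge2$, $d\ge n+4$, any spectra and all $R\ge0$,*
$$\mathcal D(R)\le C\,\psi(2^{2R/n}).$$

*Proof of (a).* Put $\eta=r^{-1/4}$ and $\delta'=\delta+K\eta$, with the constant $K$ chosen last. Assume $r$ is large, since otherwise the claim is trivial. Take $s$ from Lemma 2, applied to $\delta'$ with $\varepsilon/2$. The constants in Steps 1–4 do not depend on $K$.

*Step 1 (codeword variance).* Set

$$\alpha=\frac{\mathbb E\operatorname{tr}(N-N^2)}{\mathbb E\operatorname{tr}(I-N)}\le1,\qquad\sigma^2=\alpha s.$$

The eigenvalues $y_j$ of $sAA^\top$ satisfy $\mathbb E\sum y_j\ge sn/\kappa$ and

$$\mathbb E\sum y_j^2=s^2\sum_{t,t'}\mathbb E\operatorname{tr}(H_tH_{t'})\le s^2(n+n^2/d).$$

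Jensen's inequality for $(1+y)^{-2}$, with weights $y_j$, gives $\mathbb E\sum y_j/(1+y_j)^2\ge cn$. This is the numerator of $\alpha$, so $\alpha\ge c$.

*Step 2 (a nearly balanced residual).* Given $(A,v)$, let $\mu=\mathcal N(w_s,\sigma^2Q)$ and draw $w\sim\mu$. Its residual is

$$z=Aw-v=-Nv+\sigma AQ^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I_d).$$

Given $A$, this has covariance $\Sigma=N^2+\alpha(I-N)\preceq I$. The choice of $\alpha$ makes $\mathbb E|z|^2=\mathbb EZ$. By exchangeability,

$$\rho^2:=\mathbb E|z_t|^2=\mathbb EZ/T=r\delta'+O(1).$$

By (F3), $\operatorname{Var}(|z_t|^2\mid A)\le2\operatorname{tr}\Sigma_{tt}^2\le2r$. By (F5), $\operatorname{Var}(\operatorname{tr}\Sigma_{tt})\le C$. Hence $\operatorname{Var}|z_t|^2\le Cr$, and

$$\mathbb E(|z_t|-\rho)^2\le\rho^{-2}\operatorname{Var}|z_t|^2\le C.$$

Define the excess $b_t=(1-\rho/|z_t|)_+z_t$. Then $|z_t-b_t|\le\rho$ for every $t$, and $\mathbb E|b|^2\le CT$.

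*Step 3 (first codeword).* Let $\nu=\mathcal N(0,\sigma^2I_d)$. By (1),

$$\log\frac{\mathrm d\mu}{\mathrm d\nu}(w)=L(s)+\frac{v^\top Nv-|z|^2}{2\alpha\ln2}.$$

The two terms in the numerator have the same mean. By (F3), (F5) and Step 2, each has standard deviation at most $CT\sqrt r=Cn\eta^2$. Also $\mathbb E|L-\Phi(\delta')|\le C$. By Markov's inequality, with joint probability at least $1-C\eta$,

$$\log\frac{\mathrm d\mu}{\mathrm d\nu}(w)\le\Phi(\delta')+n\eta\qquad\text{and}\qquad|b|^2\le T/\eta.\tag{6}$$

So, outside a set of $(A,v)$ of probability $2C\eta$, the vectors $w$ satisfying (6) have $\mu$-measure at least $\frac12$. Their $\nu$-measure is then at least $2^{-\Phi(\delta')-n\eta-1}$. A list of $\lceil2^{\Phi(\delta')+2n\eta+1}\rceil$ independent samples from $\nu$ contains such a vector $w_1$, except with probability $\exp(-2^{n\eta})\le\eta$.

*Step 4 (second codeword).* The event of Lemma 6 fails with probability $Ce^{-cd}\le C'\eta$. On that event, apply the lemma to the excess $b$ of $w_1$. This gives $w'$ with

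$$|w'|^2\le CT/\eta,\qquad\max_t|A_tw'-b_t|\le C\eta^{-1/2}\le C\eta\sqrt r.$$

By Lemma 5, a sample $w_2\sim\mathcal N(0,\eta^2I_d)$ satisfies $\max_t|A_t(w_2-w')|\le\eta\sqrt r$ with probability at least $2^{-T}e^{-CT/\eta^3}$. Since $T/\eta^3=n\eta$, an independent list of $\lceil2^{C'n\eta}\rceil$ samples contains such a $w_2$, except with probability $\eta$. For every $t$,

$$|A_t(w_1-w_2)-v_t|\le|z_t-b_t|+|b_t-A_tw'|+|A_t(w'-w_2)|\le\rho+C\eta\sqrt r.$$

*Step 5 (combine).* Let the codebook consist of $0$ and all differences between the two lists. Using $0$ on every failure event gives expected normalized distortion at most $\delta'+C\eta$. By Lemma 2, the rate is at most

$$\Phi(\delta')+Cn\eta\le\Phi(\delta)-cKn\eta+Cn\eta,$$

which is at most $\Phi(\delta)$ for large $K$. Some realization of the lists does at least as well as their average. □

*Proof of (b).* The case $R<1$ is trivial. Put $s=2^{2R/n}$, $\psi=\psi(s)$, $m=s\psi\ge1$ and $S=v^\top Nv$. By (F3) and Lemma 3, $\mathbb ES^2\le3\,\mathbb EZ^2\le Cn^2\psi^2$.

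*Step 1 (a balanced target).* By (1), $|w_s|^2\le sS$ and $|Aw_s-v|^2\le S$. On the event of Lemma 6, apply that lemma to $b=Aw_s-v$ and put $w=w_s-w'$. Then $\max_tD_t(w)\le CS/T$. Off that event put $w=w_s$, so that $\max_tD_t(w)\le S$. By Cauchy–Schwarz and $T\le d$,

$$\tfrac1r\,\mathbb E\max_tD_t(w)\le C\psi\,(1+Te^{-cd})\le C'\psi.$$

In both cases $|w|^2\le CsS$. Hence $Y:=1+|w|^2/(nm)$ satisfies $\mathbb EY^2\le C$.

*Step 2 (quantize the target).* Let the codebook consist of $0$ and $J=\lfloor2^R\rfloor-1\ge2^R/3$ independent samples $g$ from the mixture

$$\sum_{j\ge0}2^{-j-1}\,\mathcal N(0,2^jmI_d).$$

Given $(A,v)$, choose $j$ with $Y\le2^j<2Y$. Put $\sigma^2=2^jm$, so that $\sigma^2\ge\max(1,|w|^2/n)$, and define

$$X=\min\Big\{1,\ \min_g\max_t\frac{|A_t(g-w)|^2}{\sigma^2r}\Big\}.$$

The best codeword has worst-task distortion at most $2\max_tD_t(w)+2\sigma^2rX$. When $X=1$, this follows from the codeword $0$. With $p=(4Y)^{-1}e^{-n/2}2^{-T}$, Lemma 5 gives

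$$\mathbb E[X\mid A,v]\le\int_0^1e^{-Jpx^{n/2}}\,\mathrm dx\le(Jp)^{-2/n}\le CY/s,$$

where $n\ge2$ was used. Therefore $\mathbb E[\sigma^2X]\le Cm\,\mathbb EY^2/s\le C'\psi$. Adding Step 1 completes the proof. □

**Corollary 8 (The rate-distortion function).** *Fix $\kappa$. As $r\to\infty$,*

$$\sup\big|\mathcal D(R)-\Phi^{-1}(R)\big|\longrightarrow0,$$

*where the supremum is over all $T\ge1$, $d\ge r$, $R\ge0$ and common spectra.*

*Proof.* Fix $\varepsilon>0$ and put $\delta=\Phi^{-1}(R)$. The function $\mathcal D$ is nonincreasing.

If $\delta\le1-2\varepsilon$, apply Theorem 7(a) at $\delta+\varepsilon$. Otherwise use $\mathcal D\le1$.

If $\delta\ge\delta_0+2\varepsilon$, apply Theorem 4(a) at $\delta-\varepsilon$. Otherwise use $\mathcal D\ge\delta_0$, which follows from $\mathbb E[\min_w|Aw-v|^2\mid A]=n-\operatorname{rank}A$.

Thus the supremum is at most $2\varepsilon+o(1)$. □

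### 5.3 The critical dimension

As $d$ approaches $n$, the range of rates over which $\psi(2^{2R/n})=2^{-R/n}$ grows. At $d=n$, the faster decay never begins.

**Theorem 9 (High-rate exponents).** *Fix $T\ge2$, $r$, $d$ and the spectra, with $d\ge n\ge3$. As $R\to\infty$,*

$$\mathcal D(R)=\begin{cases}\Theta\big(2^{-2R/n}\big),&d>n,\\[2pt]\Theta\big(2^{-R/(n-1)}\big),&d=n.\end{cases}$$

*Here the constants may depend on all the fixed parameters.*

*Proof.* Let $\zeta\le1$ be the $n$-th singular value of $A$. It is comparable to the smallest distance from one of the $n$ frame vectors to the span of the others. By (F4),

$$\mathbb P(\zeta\le x)\asymp x^{d-n+1},\qquad0<x\le1.\tag{7}$$

*Step 1 (upper bounds).* Use the codeword $0$ and, for each $j\ge0$, $J_j$ samples $g\sim\mathcal N(0,4^jI_d)$. Suppose $2^{-j-1}<\zeta\le2^{-j}$. The covariance of $Ag$ then has smallest eigenvalue in $(\frac14,1]$, and its other eigenvalues are at most $C4^j$. So the density of $Ag$ is at least $c\,2^{-j(n-1)}$ within distance $\sqrt r$ of $v$. Integrating as in Theorem 7(b) and using (7), the expected distortion is at most

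$$C\sum_{j\ge0}2^{-j(d-n+1)}\min\Big\{1,\big(2^{j(n-1)}/J_j\big)^{2/n}\Big\}.$$

For $d>n$, take $J_j=\lfloor2^{R-2}/(j+1)^2\rfloor$. The sum is $O(2^{-2R/n})$ because $2(n-1)/n<2\le d-n+1$.

For $d=n$, let $j_0=\lfloor R/(n-1)\rfloor$. Take $J_j=\lfloor2^{R-2}/(j_0-j+1)^2\rfloor$ for $j\le j_0$, and $J_j=0$ afterwards. The term with $j=j_0-i$ is at most

$$C\,2^{-j_0}\,2^{-i(1-2/n)}(i+1)^{4/n}.$$

Since $n\ge3$, these terms sum to $O(2^{-j_0})$. So do the terms with $j>j_0$.

*Step 2 (lower bound for $d>n$).* Here $d\ge r+2$. For fixed $w\ne0$, the vector $U_t^\top w$ therefore has a radially nonincreasing density, which is at most $C|y|^{-r}$ at $y$, uniformly in $w$. Given $v_t$, the condition $D_t(w)\le x\le\frac14$ confines $U_t^\top w$ to a set of volume at most $Cx^{r/2}$, at distance at least $\frac12$ from the origin.

By independence of the tasks, $\mathbb P(\max_tD_t(w)\le x)\le Cx^{n/2}$ for every $w$. A union bound with $x=c\,2^{-2R/n}$ gives the claim.

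*Step 3 (lower bound for $d=n$).* Let $h$ be large. The condition $D_t(w)\le r$ forces $|U_t^\top w|\le C$. By (F4), a codeword with $|w|\ge h$ therefore has $\max_tD_t(w)\le r$ with probability at most $Ch^{-n}$.

Let $y$ be a unit left singular vector for $\zeta$. By (F3) and the Paley–Zygmund inequality, $\mathbb P(|\langle y,v\rangle|\ge\frac12\mid A)\ge\frac3{16}$. By (7), with probability at least $c/h$ both this event and $\zeta\le1/(4h)$ hold. In that case every $w$ with $|w|<h$ has $|Aw-v|\ge\frac14$.

Thus all codewords have worst-task distortion at least $1/(16T)$ with probability at least

$$c/h-C\,2^Rh^{-n}.$$

Take $h=K2^{R/(n-1)}$ with $K$ large. □

## 6 Discussion and Limitations

**What the adapters are worth.** For $d\ge n$, formula (2) splits the cost of deleting the adapters into two nonnegative parts. The excess of its first term over $\frac n2\log\frac1\delta$ comes from anisotropy within a task and vanishes for $\Lambda=I$. The second term comes from interference between tasks and does not involve $\Lambda$. Three cases illustrate the isotropic formula.

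1. **Wide layers ($d\gg n$).** The interference term is approximately $T(T-1)r^2(1-\delta)^2/(4d\ln2)$ bits, a fixed charge for each pair of tasks. Increasing $d$ lowers the rate.
2. **Full layers ($d=n$, $T\ge2$).** Here $\Phi(\delta)=n\log\frac1\delta-O(n)$, which is twice the informed rate to leading order as $\delta\to0$.
3. **A shared subspace ($d=r$).** Here $\Phi^{-1}(R)=1-\frac1T+\frac1T2^{-2R/d}$. This is the lower-bound expression of Pathak and Garg with its constant equal to $1$.

**Why independence is not enough.** Independent subspaces guarantee that a perfect merged model exists, but its norm grows as the subspaces fill the layer. An informed decoder absorbs this growth by inverting $A$. A standalone codebook must contain long vectors in many directions, and the interference term is the cost of doing so.

**What remains open.** The exact function is not determined here for task-dependent spectra, or for fixed $r$ with $T\to\infty$. In those settings, Theorems 4(b) and 7(b) give its order when $d\ge n+4$. The error $r^{-1/4}$ is not claimed to be sharp. No efficient encoder is given, and no experiments on trained adapters are reported.
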